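\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pvar}{\bm{p}}

\begin{document}

\title{Undecidability of chaos versus convergence for polynomial maps: A limit of symbolic computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic computations can decide whether an equilibrium of a polynomial map, such as Kopel's duopoly map, is a snapback repeller with a prescribed return time. We prove that, for general polynomial maps, no algorithm can do this when the return time is not prescribed, and that no algorithm can even tell chaos from convergence. We construct a one-parameter family of polynomial self-maps of the three-dimensional cube, with rational coefficients and a fixed large degree, and an explicit sequence of parameter intervals. On the $e$-th interval the map has a snapback repeller if the $e$-th Turing machine halts. Otherwise every orbit in the cube converges to an equilibrium. The equilibria are finite in number and hyperbolic, and neither they nor their eigenvalues depend on the parameter. Hence Li--Yorke chaos and positivity of the topological entropy are undecidable in this family. The same holds for a family of polynomial maps of the plane, provided that only the orbits remaining in the unit square are counted. In this form of the result, dimension two is the lowest possible.
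\end{abstract}

\section{Introduction}

Many dynamic oligopoly models are polynomial maps depending on a few parameters. A well-known example is the duopoly of Kopel \cite{Kopel},
\begin{equation}\label{eq:kopel}
\left\{
\begin{aligned}
x(t+1)&=(1-\rho_1)x(t)+\rho_1\mu_1y(t)(1-y(t)),\\
y(t+1)&=(1-\rho_2)y(t)+\rho_2\mu_2x(t)(1-x(t)).
\end{aligned}\right.
\end{equation}
For such a model one wants to know at which parameters the outputs settle down to an equilibrium and at which they can fluctuate chaotically.

The local part of this question is algebraic. The equilibria and the position of their eigenvalues are described by polynomial equations and inequalities, so they can be determined exactly by Tarski's theorem \cite{Tarski}. For chaos in the sense of Li--Yorke \cite{LiYorke}, the usual certificate is a snapback repeller, introduced by Marotto \cite{Marotto78,Marotto05}. Gardini et al.\ \cite{Gardini} studied the bifurcations at which snapback repellers appear. Liao and Shih \cite{LiaoShih} estimated the size of repelling neighborhoods. Huang and Niu \cite{HuangNiu} proposed to find snapback repellers by symbolic computations. Li, Chen, Niu, and Huang \cite{LCNH} added a validation step to this method and used it to prove chaos in map \eqref{eq:kopel}. Their procedure tests a given equilibrium at a given parameter point for a given return time $m$, and a negative answer says nothing about larger $m$. To obtain a criterion for chaos one would need a bound on $m$, or polynomial inequalities for the chaotic region like those found in \cite{LCNH} for the stability region.

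Several undecidability results are known nearby. Moore \cite{Moore} simulated Turing machines by piecewise affine and smooth systems. For piecewise affine maps, Blondel et al.\ \cite{BBKT} proved that global stability is undecidable, and Koiran \cite{Koiran} proved that the topological entropy is not computable. Da Costa and Doria \cite{daCosta} obtained the undecidability of chaos for systems defined by non-polynomial elementary expressions. Arbieto and Matheus \cite{Arbieto} showed that certain chaotic sets of real parameters are undecidable in the Blum--Shub--Smale model, which does not exclude an algorithm for rational inputs. As for polynomial systems, Cardona et al.\ \cite{Cardona} constructed a Turing complete vector field on a 17-dimensional sphere. Korda \cite{Korda} and Shevchenko et al.\ \cite{SLL} recently proved that stability of an equilibrium of a polynomial vector field is undecidable. Moosbrugger \cite{Moosbrugger} proved the same for the positivity of a coordinate along a given orbit of a polynomial map in many variables. To our knowledge, the corresponding problem for chaos in polynomial maps has remained open.

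We solve it negatively, in low dimension and inside a single one-parameter family. Let $\cK$ be any recursively enumerable set of positive integers, for example the halting set. Our first result (Theorem \ref{thm:three}) provides polynomial self-maps $F_\mu$ of $[0,1]^3$, with rational coefficients and affine in $\mu$, that behave as follows when $\mu$ is within one percent of $10^{1-3^e}$. If $e\in\cK$, then a certain equilibrium is a snapback repeller. If $e\notin\cK$, then every orbit in the cube converges. Our second result (Theorem \ref{thm:two}) gives the same alternative in two variables, the dimension of a duopoly. There the unit square is not claimed to be invariant, and the statement concerns the orbits that stay in it. Consequently, the return time has no computable bound, the chaotic region is not semi-algebraic, and no algorithm recognizes it (Corollary \ref{cor:main}). In one variable the two cases can be told apart (Proposition \ref{prop:one}). Our families have large degree, and we make no claim of undecidability for the quadratic family \eqref{eq:kopel} itself.

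Simulating a machine along one orbit is not enough for these results, since the remaining orbits could be chaotic whatever the machine does. We build a network of saddles in which \emph{every} orbit either performs a correct computation or is absorbed. The parameter breaks one connection of the network, and the repeller snaps back when the output of some computation matches the size of the break. Some ingredients are borrowed. The coding of counters by prime powers and residues is due to Minsky \cite{Minsky} and Conway \cite{Conway}. Finite graphs were realized as heteroclinic networks by Ashwin and Postlethwaite \cite{Ashwin}, and counters are stored in logarithms of coordinates in \cite{Moosbrugger}. The planar case uses an approximation theorem of Turaev \cite{Turaev}.

Section 2 fixes the definitions and treats one variable. Section 3 constructs the network, and Section 4 analyzes the orbits that follow it. The main theorems are proved in Section 5. Section 6 concludes.

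\section{Preliminaries}

Let $F:\R^n\to\R^n$ be a polynomial map. We call an orbit \emph{feasible} if it stays in $[0,1]^n$. In an oligopoly, this means that all outputs remain nonnegative and within capacity. The points with feasible orbits form a compact, forward invariant set $\Lambda(F)$, which is the whole cube if $F$ maps the cube into itself. We say that $F$ is \emph{Li--Yorke chaotic} on $\Lambda(F)$ if this set has an uncountable subset in which any two distinct points $\pvar,\pvar'$ satisfy
$$\liminf_{t\to\infty}\|F^t(\pvar)-F^t(\pvar')\|=0<\limsup_{t\to\infty}\|F^t(\pvar)-F^t(\pvar')\|.$$

\begin{definition}\label{def:snap}
An equilibrium $E\in(0,1)^n$ is a \emph{feasible $m$-snapback repeller} if, for some norm given by an inner product, there are a closed ball $B\subset(0,1)^n$ centered at $E$, a number $\sigma>1$, and a point $\pvar\in B\setminus\{E\}$ such that
\begin{enumerate}
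\item $\|F(\pvar')-F(\pvar'')\|\geq\sigma\|\pvar'-\pvar''\|$ for all $\pvar',\pvar''\in B$;
\item $F^m(\pvar)=E$, and for $0\leq t<m$ we have $F^t(\pvar)\in(0,1)^n$ and $\det DF(F^t(\pvar))\neq0$.
\end{enumerate}
It is a \emph{feasible snapback repeller} if this holds for some $m$.
\end{definition}

\begin{remark}\label{rem:homoclinic}
Suppose that all eigenvalues of $DF(E)$ exceed $1$ in modulus. Suppose also that there are points $\pvar_0=E$, $\pvar_{-1}\neq E$, $\pvar_{-2},\dots$ of $(0,1)^n$, converging to $E$, with $F(\pvar_{t-1})=\pvar_t$ and $\det DF(\pvar_t)\neq0$. Then $E$ is a feasible snapback repeller. Indeed, take an inner product for which $DF(E)$ is expanding, a small ball $B$, and $\pvar=\pvar_{-m}$ with $m$ large.
\end{remark}

The next lemma is a form of Marotto's theorem \cite{Marotto78,Marotto05}. We recall the standard argument to check that the chaotic orbits are feasible.

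\begin{lemma}\label{lem:marotto}
If $F$ has a feasible snapback repeller, then an iterate of $F$, restricted to a compact subset of $\Lambda(F)$, is conjugate to the one-sided full shift on two symbols. In particular, on $\Lambda(F)$ the map $F$ is Li--Yorke chaotic, has positive topological entropy, and has cycles of period greater than one.
\end{lemma}

\begin{proof}
The map $F$ is injective on $B$ and sends $\partial B$ outside $B$. By invariance of domain, $F(B)\supset B$, so $F$ has a contracting inverse branch $g:B\to B$. Replacing $\pvar$ by $g(\pvar)$ and $m$ by $m+1$, we may assume that $\pvar$ is interior to $B$. On a small closed ball $B'$ centered at $E$, the map $F^m$ has a smooth inverse branch $g_1$ with $g_1(E)=\pvar$. If $B'$ is small enough, then $g_1(B')\subset B\setminus B'$ and the first $m$ images of $g_1(B')$ lie in the cube. For large $l$, the inverse branches $g^{l+m}$ and $g^l\circ g_1$ of $F^{l+m}$ contract $B'$ onto disjoint subsets of $B'$. Their limit set is the required compact set.
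\end{proof}

At the other extreme, suppose that every feasible orbit converges. Then $\Lambda(F)$ contains no cycle of period greater than one, and there is no Li--Yorke chaos on it. By Poincar\'e recurrence all invariant probability measures on $\Lambda(F)$ are carried by equilibria, so the entropy is zero by the variational principle. In one variable, a single symbolic test separates the two extremes.

\begin{proposition}\label{prop:one}
There is an algorithm that, given $f\in\Q[x]$, answers Yes if $f$ has a feasible snapback repeller and answers No if all feasible orbits of $f$ converge.
\end{proposition}

\begin{proof}
Answer Yes exactly when $f$ has a $2$-cycle in $[0,1]$, which is decidable by Tarski's theorem. If all feasible orbits converge, the answer is No. If there is a feasible snapback repeller, Lemma \ref{lem:marotto} gives a cycle $C\subset[0,1]$ of period greater than one. Suppose that its period exceeds two, and let $\alpha=\min C$, $\beta=\max C$. The self-map $\min(\beta,\max(\alpha,f))$ of $[\alpha,\beta]$ also has the cycle $C$, so it has a $2$-cycle by Sharkovsky's theorem \cite{Sharkovsky}. This $2$-cycle is disjoint from $C$. It therefore avoids $\alpha$ and $\beta$ and is a $2$-cycle of $f$.
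\end{proof}

\section{A Network of Equilibria}

\subsection{Programs}

A \emph{program} has states $0,1,\dots,k$. Each state $i\geq1$ carries integers $a,b\geq1$ and a set of \emph{admissible residues} $r\in\{0,\dots,b-1\}$. Each admissible residue carries a successor state $j\neq i$ and an integer $c\geq0$. We require that $k$ is the only state having $0$ as a successor. The program acts on pairs consisting of a state and a nonnegative integer by
\begin{equation}\label{eq:step}
(i,\,bq+r)\longmapsto(j,\,aq+c),\qquad q\geq0.
\end{equation}
A run stops when it reaches state $0$ or meets a residue that is not admissible. The \emph{output set} $\Omega$ consists of all $N$ such that the run from $(1,n)$ reaches $(0,N)$ for some $n\geq0$.

\begin{lemma}\label{lem:program}
For each recursively enumerable set $\cK$ of positive integers there is a program such that
\begin{enumerate}
\item the run from every pair $(i,n)$ is finite;
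\item all elements of $\Omega$ are even;
\item $3^e-1\in\Omega$ if and only if $e\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{Minsky}, there is a machine $\mathcal M$ with finitely many counters, using increments, decrements, and zero tests, that halts from the contents $(e,0,\dots,0)$ exactly when $e\in\cK$. Add three counters, called input, memory, and clock, and consider the following machine.
\begin{enumerate}
\item[(a)] Reject unless the memory and all counters of $\mathcal M$ are zero.
\item[(b)] While the input is positive, decrement it and increment both the memory and the first counter of $\mathcal M$.
\item[(c)] Run $\mathcal M$. Before each instruction, reject if the clock is zero and decrement the clock otherwise.
\item[(d)] If $\mathcal M$ halts, empty all counters except the memory, and accept.
\end{enumerate}
The phases are executed in order, and every loop decrements a counter that is not incremented in its phase. Hence this machine stops when started at any instruction with any contents. Started at the beginning, it accepts with memory $e$ for some initial contents if and only if $e\in\cK$.

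Store the counters as the exponents of distinct primes in $n+1$, using $2$ for the clock and $3$ for the memory. For the counter with prime $p$, an increment is $q\mapsto pq+p-1$ and a decrement is $pq+p-1\mapsto q$. A zero test is $pq+r\mapsto pq+r$, with a successor that depends on whether $r=p-1$. A rejecting state has no admissible residue. Let state $1$ be the beginning and state $0$ be acceptance. Inserting idle states $q\mapsto q$, we ensure that no state is its own successor and that only one state leads to $0$.

The outputs are the $N$ with $N+1=3^el$, where $e\in\cK$ and $l$ is coprime to all the primes used. This proves statements 2 and 3.
\end{proof}

From now on, $\cK$ and its program are fixed.

\subsection{The piecewise affine model}

Put $\lambda=1/10$ and $H=10^{1+\bar c}$, where $\bar c$ is the largest constant $c$ of the program. The \emph{grid lines} are $x=Hi$ and $y=Hi$ for $0\leq i\leq k$. We complete the data of the program by giving state $0$ the values
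$$a=-1,\qquad b=2,$$
and the single admissible residue $r=1$, with $c=0$ and successor $1$. These values are used only to define the map; runs still stop at state $0$.

We now place two kinds of \emph{nodes} in the plane, each with local coordinates $(s,u)$.
\begin{enumerate}
\item For each state $i$ there is a \emph{state node} $(Hi,Hi)$, with $s=y-Hi$ and $u=x-Hi$. It inherits $a,b$, the admissible residues, and the constants $c$ of the state. If a residue has successor state $j$, its successor node is $(Hj,Hi)$.
\item Each such point $(Hj,Hi)$ is a \emph{link node}, with $s=x-Hj$ and $u=y-Hi$. It has $a=b=1$ and the residue $0$, with $c=0$ and successor node $(Hj,Hj)$.
\end{enumerate}
Thus a link node is an idle step. The line $s=0$ of any node is the line $u=0$ of each of its successors. Only two nodes lie on the line $x=0$, namely
$$w_0=(0,0)\qquad\text{and}\qquad w_*=(0,Hk),$$
and $w_*$ is the only node with successor $w_0$.

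Each node has a \emph{core}
$$\{|s|\leq4,\ |u|\leq4\lambda^b\},$$
except that the core of $w_0$ is $\{|s|\leq4\lambda,\ |u|\leq4\lambda^2\}$. For each admissible residue $r$, the node also has a \emph{gate}
$$\{|s|\leq4\lambda^{-c},\ |\lambda^{-r}u-1|\leq1/20\}.$$
Cores and gates are called \emph{boxes}, and $\cB$ denotes their union. The boxes of a node have disjoint ranges of $u$ and lie within distance $0.4H$ of the node in the maximum norm. So all boxes are disjoint. For a box $B$, we write $\frac12B$ and $\frac13B$ for the concentric rectangles scaled by these factors.

For $0\leq\mu\leq1$, define $M_\mu:\cB\to\R^2$ by
\begin{equation}\label{eq:model}
(s',u')=\begin{cases}
(\lambda^as,\ \lambda^{-b}u)&\text{on a core},\\
\bigl(1+4(\lambda^{-r}u-1),\ \lambda^cs\bigr)&\text{on a gate of a node other than }w_*,\\
\bigl(4(u-1),\ s-\mu\bigr)&\text{on the gate of }w_*.
\end{cases}
\end{equation}
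On a core, $(s',u')$ are coordinates at the same node. On a gate, they are coordinates at the successor node.

The model works as follows. At a node other than $w_0$ and $w_*$, the point $(1,\lambda^{bq+r})$ spends $q$ steps in the core, enters gate $r$, and is sent to $(1,\lambda^{aq+c})$. This is the step \eqref{eq:step}. The repelling node $w_0$ emits all inputs. An output $n$ returns to $w_0$ at the point $(0,\lambda^n-\mu)$.

\subsection{Polynomial realizations}

Let $L=2(k+1)H$, and define the polynomials
$$\omega(v)=(L^2-v^2)\prod_{i=0}^k(v-Hi),\qquad\omega_0(v)=\omega(v)/v.$$
On each box we can write
\begin{equation}\label{eq:hats}
M_\mu(x,y)=\bigl(x+\omega(x)\hat P+\mu\,\omega_0(x)\omega(y)\hat S,\ \ y+\omega(y)\hat Q\bigr),
\end{equation}
where $\hat P,\hat Q,\hat S\in\Q(x,y)$ depend on the box and have no poles on it. For $\hat P$ and $\hat Q$, this holds because the affine map $M_0$ preserves each grid line that meets the box. We have $\hat S=-1/(\omega_0(x)\omega(y))$ on the gate of $w_*$, where the denominator does not vanish, and $\hat S=0$ on the other boxes.

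A third variable $z$ will record whether an orbit has ever left the boxes. Put
$$z_-=\tfrac35,\qquad z_+=\tfrac45,\qquad h(z)=z-z(z-z_-)(z-z_+).$$
The fixed points of $h$ are $0,z_-,z_+$, with derivatives $0.52$, $1.12$, $0.84$. Moreover, $h'>0$ on $[0,1]$, $h(1)=0.92$, and $h(z)\leq0.97z$ on $[0,\frac12]$. Fix a smooth function $\hat R:\R^2\to[\frac14,1]$ equal to $1$ on $\frac12B$ for every box $B$. It will be specified in Section 5.

\begin{definition}\label{def:real}
A \emph{realization of accuracy $\eta$} is a family
\begin{equation}\label{eq:F}
F_\mu(x,y,z)=\bigl(x+\omega(x)P+\mu\,\omega_0(x)\omega(y)S,\ \ y+\omega(y)Q,\ \ h(z)R\bigr),\qquad0\leq\mu\leq1,
\end{equation}
with $P,Q,S\in\Q[x,y,z]$ and $R\in\Q[x,y]$, such that
\begin{enumerate}
\item on $\cB\times[\frac12,1]$, the functions $P,Q,S,R$ are within $\eta$ of $\hat P,\hat Q,\hat S,\hat R$ in the $C^1$ norm;
\item $P=\hat P$, $Q=\hat Q$, and $R=1$ at the points $(w,z_-)$ and $(w,z_+)$, for every node $w$.
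\end{enumerate}
\end{definition}

Realizations will be supplied by the following standard approximation lemma.

\begin{lemma}\label{lem:approx}
Let $Y\subset X\subset\R^n$ be compact. Let $f$ be continuous on $X$ and agree on $Y$ with a function $f_0$ that is smooth near $Y$. Suppose that $f_0$ has rational values at finitely many marked rational points of $Y$. Then there are polynomials over $\Q$ that equal $f_0$ at the marked points, converge to $f$ uniformly on $X$, and have first derivatives converging to those of $f_0$ uniformly on $Y$.
\end{lemma}

\begin{proof}
Using a cutoff, we may take $f_0$ smooth on $\R^n$. Since $f-f_0$ vanishes on $Y$, it is a uniform limit on $X$ of smooth functions vanishing near $Y$. So we may assume that $f$ is smooth and equals $f_0$ near $Y$. By the Weierstrass theorem, $f$ is a $C^1$ limit of polynomials over $\Q$ on a cube containing $X$. Their errors at the marked points are rational numbers tending to zero. Subtracting the corresponding multiples of fixed Lagrange polynomials removes these errors.
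\end{proof}

\section{Convergence and Snapback Repellers}

In this section, $F_\mu$ is a realization of sufficiently small accuracy $\eta$. The threshold for $\eta$ and all constants in $O(\cdot)$ depend only on the program and on $\hat R$. In particular, they do not depend on $\mu$, on the orbit, or on its length.

\subsection{Passing an equilibrium}

For a node $w$, let $\iota_*=1$ if $w=w_*$ and $\iota_*=0$ otherwise. Define $\iota_0$ in the same way with $w_0$. When we say that a point $\pvar=(s,u,z)$ lies \emph{over} a box, we mean that $(s,u)$ is in the box and $z\in[\frac12,1]$. For $\pvar$ over the core of $w$, put
$$d(\pvar)=|s|+|u|+|h(z)-z|.$$
Since $|h(z)-z|\geq\frac1{20}\min|z-z_\pm|$, Definition \ref{def:real} gives $P-\hat P=O(\eta d)$ and $Q-\hat Q=O(\eta d)$. Also $S=O(\eta)$. The factor $\omega_0(x)\omega(y)$ is $O(|u|)$ at $w_*$, $O(|s|)$ at $w_0$, and $O(|su|)$ at the other nodes. The coordinate $x$ is $s$ at $w_*$ and $u$ at $w_0$. Therefore the image of $\pvar$ satisfies
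\begin{equation}\label{eq:core}
\left\{
\begin{aligned}
s'&=\lambda^as\,(1+O(\eta d))+\iota_*\,O(\eta\mu|u|),\\
u'&=\lambda^{-b}u\,(1+O(\eta d))+\iota_0\,O(\eta\mu|s|),\\
z'&=h(z)+O(|s|+|u|).
\end{aligned}\right.
\end{equation}
Over a gate, $s'$ differs from its value in \eqref{eq:model} by $O(\eta)$. The error in $u'$ contains a factor vanishing on the line $s=0$, except for the term with $\mu$ at $w_*$. Hence
\begin{equation}\label{eq:gate}
u'=\lambda^cs\,(1+O(\eta))-\iota_*\,\mu\,(1+O(\eta)).
\end{equation}
In all cases $|s'|,|u'|<6\leq0.6H$. So if the image again lies over a box, this box belongs to the same node after a core, and to the successor node after a gate.

\begin{lemma}\label{lem:mono}
Let $g$ be a continuous nondecreasing self-map of a compact interval $I$, and let $v_0,\dots,v_q\in I$ satisfy $v_{t+1}=g(v_t)+e_t$. Then
$$\sum_{t<q}|g(v_t)-v_t|\leq|I|+\sum_{t<q}|e_t|.$$
In particular, an infinite sequence of this kind converges if $\sum|e_t|<\infty$.
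\end{lemma}

\begin{proof}
Let $W$ be an indefinite integral of $\operatorname{sign}(g(v)-v)$. No fixed point of $g$ lies strictly between $v$ and $g(v)$, so $W(g(v))-W(v)=|g(v)-v|$. Since $W$ is $1$-Lipschitz, $|g(v_t)-v_t|\leq W(v_{t+1})-W(v_t)+|e_t|$. Summing gives the inequality. If $\sum|e_t|<\infty$, it follows that $\sum|v_{t+1}-v_t|<\infty$.
\end{proof}

The next lemma shows that the approximation errors stay small however long an orbit remains near a node.

\begin{lemma}\label{lem:pass}
Let $\pvar_t=(s_t,u_t,z_t)$, $0\leq t\leq q$, be an orbit segment such that $\pvar_t$ lies over the core of $w$ for $t<q$. Then $\sum_{t<q}d(\pvar_t)=O(1)$, and
\begin{align}
s_q&=\lambda^{aq}s_0\,(1+O(\eta))+\iota_*\,O(\eta\mu),\label{eq:pass-s}\\
u_0&=\lambda^{bq}u_q\,(1+O(\eta))+\iota_0\,O(\eta\mu).\label{eq:pass-u}
\end{align}
\end{lemma}

\begin{proof}
If $w\neq w_0$, then \eqref{eq:core} gives
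$$|u_{t+1}|\geq2|u_t|,\qquad|s_{t+1}|\leq\tfrac12|s_t|+|u_t|.$$
If $w=w_0$, it gives
$$|s_{t+1}|\geq2|s_t|,\qquad|u_{t+1}|\geq2|u_t|-|s_t|.$$
All these coordinates are bounded by $6$. In either case, summing the first inequality and then the second yields $\sum(|s_t|+|u_t|)=O(1)$. We have $z_t\in[0,1]$ for $t\leq q$, so Lemma \ref{lem:mono} and the last line of \eqref{eq:core} give $\sum|h(z_t)-z_t|=O(1)$. This proves the first claim.

It follows that any product of consecutive factors $1+O(\eta d(\pvar_t))$ is $1+O(\eta)$. The absolute values of the additive errors in the first two lines of \eqref{eq:core} have sum $O(\eta\mu)$. Now solve the first recurrence forward from $s_0$, and the second backward from $u_q$. The additive errors are multiplied only by such products and by nonnegative powers of $\lambda$, since $a=1$ at $w_*$ and $b=2$ at $w_0$. This gives \eqref{eq:pass-s} and \eqref{eq:pass-u}.
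\end{proof}

\begin{proposition}\label{prop:equi}
The equilibria of $F_\mu$ in $\cB\times[\frac12,1]$ are the points $(w,z_\pm)$, where $w$ is a node. Their eigenvalues are $\lambda^a$, $\lambda^{-b}$, and $h'(z_\pm)$.
\end{proposition}

\begin{proof}
An equilibrium cannot lie over a gate, since a gate leads to a different node. Over a core, Lemma \ref{lem:pass} applied to the constant orbit gives $d=0$. Conversely, by \eqref{eq:core} the points with $d=0$ are fixed. The same equations show that the Jacobian matrix there is triangular after reordering the coordinates, with the stated diagonal.
\end{proof}

In particular, the equilibrium
$$E=(w_0,z_-)$$
has the eigenvalues $10$, $100$, and $1.12$ for every $\mu$.

\subsection{Can an orbit circulate forever?}

\begin{proposition}\label{prop:conv}
Let $N\notin\Omega$ be an even nonnegative integer, and let $|\lambda^{-N}\mu-1|\leq1/100$. Then every orbit of $F_\mu$ that stays in $\cB\times[\frac12,1]$ converges.
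\end{proposition}

\begin{proof}
If the orbit eventually stays over one core, then $\sum d(\pvar_t)<\infty$ by Lemma \ref{lem:pass}. Hence $s_t,u_t\to0$, and $z_t$ converges because $z_{t+1}-z_t=O(d(\pvar_t))$. It remains to exclude an orbit that passes over infinitely many gates.

After its first gate, such an orbit splits into \emph{visits}. A visit to a node consists of $q\geq0$ points over its core, followed by one point over one of its gates, say gate $r$. The next visit is to the successor node. We call $n=bq+r$ the \emph{level} of the visit. Denote the planar coordinates of its first and last points by $(s_0,u_0)$ and $(s_q,u_q)$, and mark the data of the next visit with a tilde. The letters $\theta_1,\theta_2,\theta_3$ stand for numbers in $[\frac34,\frac54]$.

A visit to a node other than $w_0$ is entered through the second line of \eqref{eq:model}, so $|s_0-1|\leq\frac15+O(\eta)$. Every visit ends with $|\lambda^{-r}u_q-1|\leq\frac1{20}$.

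Consider a visit to a node other than $w_0$ and $w_*$. By \eqref{eq:pass-s} and \eqref{eq:gate}, $\tilde u_0=\theta_1\lambda^{aq+c}$. The next node is not $w_0$, so \eqref{eq:pass-u} gives $\tilde u_0=\theta_2\lambda^{\tilde n}$. Both exponents are integers, and therefore
\begin{equation}\label{eq:level}
\tilde n=aq+c.
\end{equation}

Next consider a visit to $w_*$, where $n=q$. By \eqref{eq:pass-s} and \eqref{eq:gate},
$$\tilde u_0=\lambda^ns_0(1+O(\eta))-\mu(1+O(\eta)).$$
The next visit is to $w_0$, and \eqref{eq:pass-u} gives
$$\tilde u_0=\lambda^{2\tilde q}\tilde u_{\tilde q}(1+O(\eta))+O(\eta\mu).$$
Comparing the two expressions, we obtain $\theta_1\lambda^n=\theta_2\lambda^{\tilde n}+\theta_3\lambda^N$. Thus $\lambda^{n-\min(\tilde n,N)}$ lies in $[\frac35,\frac{10}3]$, that is,
\begin{equation}\label{eq:min}
n=\min(\tilde n,N),\qquad\text{where }\tilde n=2\tilde q+1\text{ is odd}.
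\end{equation}

By \eqref{eq:level}, until the orbit reaches $w_*$ its nodes and levels follow a run of the program, with idle steps at the link nodes. This run meets only admissible residues, because every visit ends at a gate. It cannot be infinite, by Lemma \ref{lem:program}. So the orbit reaches $w_*$ and then $w_0$. It then passes through a link node to the node of state $1$, and follows a complete run from state $1$. The level $n$ of its next visit to $w_*$ is the output of that run. Hence $n\in\Omega$, and $n$ is even. Now \eqref{eq:min} forces $n=N$, which contradicts $N\notin\Omega$.
\end{proof}

\subsection{Construction of the homoclinic orbit}

Let $J=[0.55,0.65]$. Since $h(0.55)<0.55$ and $h(0.65)>0.65$, the inverse of $h|_{[0,1]}$ maps $J$ into its interior.

\begin{lemma}\label{lem:back}
Let $B$ be a box. Each point $\pvar'\in M_\mu(\frac13B)\times J$ has a preimage $\pvar\in\frac12B\times J$ under $F_\mu$, and $\det DF_\mu(\pvar)\neq0$.
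\end{lemma}

\begin{proof}
On $\frac12B\times J$, the map $F_\mu$ is $O(\eta)$-close in $C^1$ to $\Phi=M_\mu\times h$, where $M_\mu$ is extended as an invertible affine map. Hence its Jacobian does not vanish. The point $\Phi^{-1}(\pvar')$ lies in $\frac12B\times J$, at a distance from the boundary that is bounded below independently of $\pvar'$ and $\mu$. For small $\eta$, the map
$$\pvar\longmapsto\Phi^{-1}\bigl(\pvar'+\Phi(\pvar)-F_\mu(\pvar)\bigr)$$
therefore sends $\frac12B\times J$ into itself. By Brouwer's theorem it has a fixed point, which is the required preimage.
\end{proof}

We call an application of Lemma \ref{lem:back} \emph{pulling back through} $B$.

\begin{proposition}\label{prop:snap}
Let $N\in\Omega$ and $|\lambda^{-N}\mu-1|\leq1/100$. Then there are points $\pvar_0=E$, $\pvar_{-1},\pvar_{-2},\dots$, converging to $E$, with $F_\mu(\pvar_{t-1})=\pvar_t$ and $\det DF_\mu(\pvar_t)\neq0$. Each of them lies in $\frac12B\times J$ for some box $B$, and $\pvar_{-1}$ lies over the gate of $w_*$.
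\end{proposition}

\begin{proof}
For a node $w\neq w_0$, define in its coordinates
\begin{align*}
U(w,n)&=\{|s-1|\leq\tfrac1{40},\ |\lambda^{-n}u-1|\leq\tfrac1{100},\ z\in J\},\\
V(w,q,r)&=\{|\lambda^{-aq}s-1|\leq\tfrac1{50},\ |\lambda^{-r}u-1|\leq\tfrac1{120},\ z\in J\}.
\end{align*}
We establish three facts.

(a) \emph{The point $E$ pulls back through the gate of $w_*$ into $V(w_*,N,0)$.} For this gate, $M_\mu(\frac13B)=\{|s'|\leq\frac1{15},\ |u'+\mu|\leq\frac43\}$ contains $w_0$. By \eqref{eq:model} and \eqref{eq:gate}, the preimage has $u=1+O(\eta)$ and $s=\mu(1+O(\eta))$.

(b) \emph{Let $w\neq w_0$, and assume $q=N$ if $w=w_*$. Then each point of $V(w,q,r)$ pulls back $q$ times through the core into $U(w,bq+r)$.} Suppose that it has been pulled back $j\leq q$ times. At $w_*$ the additive error in \eqref{eq:pass-s} is $O(\eta\lambda^q)$. So in all cases Lemma \ref{lem:pass} shows that the current point satisfies
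$$|\lambda^{-a(q-j)}s-1|\leq\tfrac1{50}+O(\eta),\qquad|\lambda^{-bj-r}u-1|\leq\tfrac1{120}+O(\eta).$$
If $j<q$, then $(s,u)$ belongs to $M_\mu(\frac13B)=\{|s|\leq\frac43\lambda^a,\ |u|\leq\frac43\}$, and we can pull back once more. If $j=q$, the point is in $U(w,bq+r)$.

(c) \emph{Let $w\neq w_0,w_*$, and let its gate $r$ lead to $w'$ with constant $c$. Then each point of $U(w',aq+c)$ pulls back through this gate into $V(w,q,r)$.} Here
\begin{equation}\label{eq:third}
M_\mu(\tfrac13B)=\{|s'-1|\leq\tfrac1{15},\ |u'|\leq\tfrac43\},
\end{equation}
so Lemma \ref{lem:back} applies. By \eqref{eq:model} and \eqref{eq:gate}, the preimage satisfies $|\lambda^{-r}u-1|\leq\frac1{160}+O(\eta)$ and $|\lambda^{-aq}s-1|\leq\frac1{100}+O(\eta)$.

Now take a run from some $(1,n)$ to $(0,N)$. Apply (a), and then apply (b) and (c) alternately along this run in reverse order, including the link nodes. We arrive at a point of $U(w_1,n)$, where $w_1=(H,0)$ is the successor of $w_0$. Formula \eqref{eq:third} also holds for the gate of $w_0$. Pulling back through that gate gives a point with $|s|,|u|\leq\frac43$.

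For the core $B$ of $w_0$, the set $M_\mu(\frac13B)=\{|s|,|u|\leq\frac43\}$ contains $B$ itself. So we can continue to pull back through this core forever. By Lemma \ref{lem:pass}, $d$ is summable along the resulting sequence. As $z_-$ is the only fixed point of $h$ in $J$, the sequence converges to $E$.
\end{proof}

\section{Undecidability of Chaos}

It remains to control the orbits that leave the boxes. For $e\geq1$, put
$$\mu_e=10^{1-3^e},\qquad I_e=[0.99\,\mu_e,\ 1.01\,\mu_e].$$
Let $\mu\in I_e$ and $N=3^e-1$. By Lemma \ref{lem:program}, Proposition \ref{prop:snap} applies if $e\in\cK$, and Proposition \ref{prop:conv} applies if $e\notin\cK$.

\subsection{Self-maps of the cube}

\begin{theorem}\label{thm:three}
Let $\cK$ be a recursively enumerable set of positive integers. There is a family $F_\mu$, with components in $\Q[x,y,z,\mu]$ of degree at most one in $\mu$, that has the following properties.
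\begin{enumerate}
\item For $0\leq\mu\leq1$, the map $F_\mu$ sends $[0,1]^3$ into itself. Its equilibria in the cube are finite in number and hyperbolic. Neither they nor their eigenvalues depend on $\mu$.
\item There is an equilibrium $E$ that is a feasible snapback repeller whenever $\mu\in I_e$ and $e\in\cK$.
\item If $\mu\in I_e$ and $e\notin\cK$, then every orbit in $[0,1]^3$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $D=[-L,L]^2\times[0,1]$, which a rational affine change of variables turns into the unit cube. Choose $\hat R$ equal to $\frac14$ outside $\cB$. Fix a rational $\varepsilon>0$ so small that $\phi(v)=v+\varepsilon\omega(v)$ satisfies $|\phi(v)-v|\leq1$ and $|\phi'(v)-1|\leq\frac12$ on $[-L,L]$. Then $\phi$ is an increasing self-map of this interval. Its fixed points are the zeros of $\omega$, and they are hyperbolic because these zeros are simple.

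Extend $M_\mu,\hat P,\hat Q,\hat S$ by their formulas to a small neighborhood of $\cB$. Let $\chi:\R^3\to[0,1]$ be smooth, equal to $1$ near $\cB\times[\frac12,1]$, and supported in a slightly larger neighborhood on which $z>\frac14$. Put
$$\tilde P=\varepsilon+\chi(\hat P-\varepsilon),\qquad\tilde Q=\varepsilon+\chi(\hat Q-\varepsilon),\qquad\tilde S=\chi\hat S.$$
Apply Lemma \ref{lem:approx} with $X=Y=D$ to the smooth functions $(\tilde P-\varepsilon)/z$, $(\tilde Q-\varepsilon)/z$, and $\tilde S/z$, marking the points $(w,z_\pm)$. Apply it also to $\hat R$ on $[-L,L]^2$, marking the nodes. For any $\eta>0$, we obtain a realization of accuracy $\eta$ with
\begin{equation}\label{eq:PQS}
P=\varepsilon+zP_1,\qquad Q=\varepsilon+zQ_1,\qquad S=zS_1,
\end{equation}
where $P_1,Q_1,S_1$ are polynomials and $P,Q,S,R$ are within $\eta$ of $\tilde P,\tilde Q,\tilde S,\hat R$ on all of $D$. We take $\eta\leq0.01$ small enough for Section 4 and for the next paragraph.

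\emph{Invariance.} With $\tilde P,\tilde Q,\tilde S$ in place of $P,Q,S$, the first two components of \eqref{eq:F} become
$$(\tilde x,\tilde y)=(1-\chi)\,(\phi(x),\phi(y))+\chi\,M_\mu(x,y).$$
We claim that $L-|\tilde x|\geq\frac12(L-|x|)$. Where $\chi=0$, this follows from $\phi(\pm L)=\pm L$ and $\phi'\geq\frac12$. On the support of $\chi$, it follows from $|\tilde x|\leq(k+1)H=L/2$. Since $\omega$ and $\omega_0$ vanish at $\pm L$, the first component of $F_\mu$ differs from $\tilde x$ by $O(\eta)(L-|x|)$. So it lies in $[-L,L]$ for small $\eta$. The second component is treated in the same way. The third lies in $[0,1]$, because $0\leq h\leq0.92$ and $0<R\leq1.01$. Thus $F_\mu(D)\subset D$.

\emph{Orbits that leave the boxes.} If $(x,y)\notin\cB$, then $R\leq0.26$ and the next value of $z$ is below $\frac12$. If $z<\frac12$, the next value is at most $0.98z$. Hence, once an orbit is outside $\cB\times[\frac12,1]$, its third coordinate tends to zero geometrically. By \eqref{eq:PQS}, the errors $x_{t+1}-\phi(x_t)$ and $y_{t+1}-\phi(y_t)$ are then absolutely summable. By Lemma \ref{lem:mono}, the orbit converges. Together with Proposition \ref{prop:conv}, this proves statement 3.

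\emph{Equilibria.} By the last paragraph, an equilibrium either is one of those in Proposition \ref{prop:equi} or has $z=0$. On the plane $z=0$ the map is $(\phi(x),\phi(y),0)$, so the equilibria there are given by $\omega(x)=\omega(y)=0$. Their eigenvalues are $\phi'(x)$, $\phi'(y)$, and $0.52\,R(x,y)$. This completes statement 1.

Finally, the points in Proposition \ref{prop:snap} are interior to $D$. Statement 2 follows from Remark \ref{rem:homoclinic}.
\end{proof}

\subsection{Maps of the plane}

In the plane there is no third variable to absorb unwanted orbits. Instead, we choose coordinates in which they leave the unit square. We use the following consequence of a theorem of Turaev \cite{Turaev}: a smooth diffeomorphism of $\R^2$ with Jacobian $1$ can be approximated, uniformly on any compact set, by finite compositions of maps
\begin{equation}\label{eq:henon}
(x,y)\longmapsto(y+\beta,\ -x+v(y)),\qquad\beta\in\R,\quad v\in\R[y].
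\end{equation}

\begin{lemma}\label{lem:auto}
Let $G\subset\R^2$ be open and connected, and let $C\subset G$ be a finite union of disjoint closed rectangles. There is a bijection $\Psi$ of $\R^2$ such that $\Psi$ and $\Psi^{-1}$ are polynomial maps over $\Q$ and
\begin{equation}\label{eq:incl}
C\subset\Psi\bigl((0,1)^2\bigr),\qquad\Psi\bigl([0,1]^2\bigr)\subset G.
\end{equation}
\end{lemma}

\begin{proof}
Take a small closed square in $G$. Since $G$ is connected, a diffeomorphism with compact support in $G$ moves the centers of the rectangles into the interior of this square. Precede it by a diffeomorphism, also with compact support in $G$, that shrinks each rectangle sufficiently toward its center. The composition sends $C$ into the interior of the square. Its inverse, composed with an affine parametrization of the square, is an orientation-preserving diffeomorphism $\psi$ of $\R^2$ that satisfies \eqref{eq:incl} and is affine outside a compact set.

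Put $\delta=\det D\psi$, $\nu(x)=\int_0^1\delta(x,t)\,dt$, and $A=\int_0^1\nu(t)\,dt$. Since $\delta$ is bounded between two positive constants,
$$\kappa(x,y)=\left(\frac1A\int_0^x\nu(t)\,dt,\ \ \frac1{\nu(x)}\int_0^y\delta(x,t)\,dt\right)$$
is a diffeomorphism of $\R^2$. It maps the unit square onto itself and has Jacobian $\delta/A$. So $\psi\circ\kappa^{-1}$ satisfies \eqref{eq:incl} and has constant Jacobian $A$.

Apply Turaev's theorem to $A^{-1/2}\,\psi\circ\kappa^{-1}$. It shows that $\psi\circ\kappa^{-1}$ is uniformly approximated on the square by $A^{1/2}$ times a composition of maps \eqref{eq:henon}. After a small perturbation, this factor and all coefficients are rational. The resulting map $\Psi$ has a polynomial inverse over $\Q$. For a close enough approximation, the first inclusion in \eqref{eq:incl} persists by invariance of the Brouwer degree, and the second by compactness.
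\end{proof}

\begin{theorem}\label{thm:two}
Let $\cK$ be a recursively enumerable set of positive integers. There is a family $T_\mu:\R^2\to\R^2$, with components in $\Q[x,y,\mu]$, that has the following properties.
\begin{enumerate}
\item For $0\leq\mu\leq1$, the equilibria of $T_\mu$ in $[0,1]^2$ are finite in number and hyperbolic. Neither they nor their eigenvalues depend on $\mu$.
\item There is an equilibrium $E$ that is a feasible snapback repeller whenever $\mu\in I_e$ and $e\in\cK$.
\item If $\mu\in I_e$ and $e\notin\cK$, then every orbit that stays in $[0,1]^2$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Joining the boxes.} Let $\Sigma$ be the set of images of the corners of the boxes under all $M_\mu$, $0\leq\mu\leq1$. It consists of finitely many points and four disjoint segments. By \eqref{eq:model}, each such image has $|s'|\leq4$ and $3\leq|u'|\leq5$ at the relevant node, while the boxes of that node have $|u|\leq1.05$. Hence $\Sigma\cap\cB=\emptyset$.

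Join the boxes in a chain by disjoint simple polygonal arcs in $(-L,L)^2$. Each arc runs from a corner of one box to a corner of the next and otherwise avoids $\cB$. We choose the arcs to avoid $\Sigma$ and the intersections of grid lines, and to meet the grid lines in finitely many points. This can be done one arc at a time, because an arc joining two different components of a polygonal set does not disconnect its complement. Let $\Gamma$ be the union of the closed arcs, and let $Z=\cB\cup\Gamma$. Both $Z$ and $\R^2\setminus Z$ are connected.

\emph{Expelling the arcs.} We extend $M_0$ continuously to $Z$ so that $M_0(\Gamma)\cap Z=\emptyset$. The endpoints of the arcs are already mapped into $\Sigma$, which is disjoint from $Z$. On a short subarc around each point where an arc meets a grid line, let $M_0$ be constant, equal to a point of the same line outside $Z$. On the remaining subarcs, let $M_0$ follow paths in $\R^2\setminus Z$.

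Next let $\chi:\R^2\to[0,1]$ be continuous, equal to $1$ on the gate of $w_*$, and supported very close to that gate. Put $M_\mu=M_0-(\mu\chi,0)$ on $Z$. This agrees with \eqref{eq:model} on $\cB$. Since $\Sigma$ is at positive distance from $Z$, a sufficiently small support gives $M_\mu(\Gamma)\cap Z=\emptyset$ for all $\mu\in[0,1]$.

Now \eqref{eq:hats} holds on all of $Z$ with continuous $\hat P,\hat Q,\hat S$. Indeed, near a point of $\Gamma$ on the line $x=Hi$ we have $\hat P=(Hi-x)/\omega(x)$, which has no pole there. The same applies to $\hat Q$, and $\hat S=-\chi/(\omega_0(x)\omega(y))$. Apply Lemma \ref{lem:approx} with $X=Z$ and $Y=\cB$, marking the nodes, to get $P,Q,S\in\Q[x,y]$. With $R=\hat R=1$, they define a realization of arbitrarily small accuracy. It has the product form $F_\mu=f_\mu\times h$, where $f_\mu$ is a planar polynomial family.

For a close enough approximation, $f_\mu(\Gamma)\cap Z=\emptyset$ for all $\mu\in[0,1]$. By compactness, there is $\rho>0$ such that every $f_\mu$ maps the open $\rho$-neighborhood $\Gamma_\rho$ of $\Gamma$ outside the $\rho$-neighborhood of $Z$. The set $G=\operatorname{int}\cB\cup\Gamma_\rho$ is open and connected. An orbit of $f_\mu$ that stays in $G$ never meets $\Gamma_\rho$, so it stays in $\cB$.

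\emph{Changing coordinates.} Apply Lemma \ref{lem:auto} to $G$ and the union $C$ of the rectangles $\frac12B$, and put
$$T_\mu=\Psi^{-1}\circ f_\mu\circ\Psi.$$
The map $\Psi$ sends each feasible orbit of $T_\mu$ to an orbit of $f_\mu$ in $\cB$. Appending the constant coordinate $z_-$ gives an orbit of $F_\mu$ in $\cB\times[\frac12,1]$. Hence statements 1 and 3 follow from Propositions \ref{prop:equi} and \ref{prop:conv}.

For statement 2, project the sequence of Proposition \ref{prop:snap} to the plane. We obtain a backward orbit of $w_0$ under $f_\mu$ that lies in $C$, has its first preimage in the gate of $w_*$, and converges to $w_0$. The Jacobian of $f_\mu$ is nonzero along it, and the eigenvalues at $w_0$ are $10$ and $100$. By \eqref{eq:incl} and Remark \ref{rem:homoclinic}, $\Psi^{-1}(w_0)$ is a feasible snapback repeller of $T_\mu$.
\end{proof}

\subsection{Consequences for symbolic computations}

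\begin{corollary}\label{cor:main}
Let $\cK$ be the halting set, and let $\Phi_\mu$ be the family of Theorem \ref{thm:three} or of Theorem \ref{thm:two}, with its equilibrium $E$. Consider the following properties:
\begin{enumerate}
\item[(a)] $E$ is a feasible snapback repeller;
\item[(b)] $\Phi_\mu$ is Li--Yorke chaotic on $\Lambda(\Phi_\mu)$;
\item[(c)] $\Phi_\mu$ has positive topological entropy on $\Lambda(\Phi_\mu)$;
\item[(d)] there is a feasible cycle of period greater than one;
\item[(e)] some feasible orbit does not converge.
\end{enumerate}
For each of them, no algorithm decides whether it holds at a given rational $\mu\in[0,1]$, and the set of real $\mu\in[0,1]$ at which it holds is not semi-algebraic. Moreover, for $e\in\cK$ let $m(e)$ be the least $m$ such that $E$ is a feasible $m$-snapback repeller at $\mu_e$. Then $m(e)$ is not bounded by any total computable function of $e$.
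\end{corollary}

\begin{proof}
By the two theorems, Lemma \ref{lem:marotto}, and the paragraph following that lemma, each property holds at $\mu_e$ if and only if $e\in\cK$. So an algorithm for any of them would decide $\cK$. Both $\cK$ and its complement are infinite, and $\mu_e$ is strictly decreasing. Hence the parameter set of each property is not a finite union of points and intervals.

For fixed $m$, Definition \ref{def:snap} is a first-order statement over the real field, with the inner product quantified through its matrix. The point $E$ is rational, so at rational $\mu$ this statement is decidable by Tarski's theorem. A computable bound on $m(e)$ would reduce the question $e\in\cK$ to finitely many such statements.
\end{proof}

\begin{remark}
The first part of the proof applies to any notion of chaos that follows from a feasible snapback repeller and fails when all feasible orbits converge. The difficulty does not come from parameters on a bifurcation boundary, since the answer is constant on each interval $I_e$. By Proposition \ref{prop:one}, Theorem \ref{thm:two} has no analogue in one variable when $\cK$ is not recursive.
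\end{remark}

\section{Concluding Remarks}

The symbolic approach of \cite{HuangNiu,LCNH} examines one return time after another. An exhaustive search of this kind eventually finds every feasible snapback repeller, but for general polynomial maps it cannot be given a stopping rule (see Corollary \ref{cor:main}). No other algorithm separates chaos from convergence either. This is already so for one family of self-maps of the cube (see Theorem \ref{thm:three}) and for the feasible orbits of one planar family (see Theorem \ref{thm:two}). In both families the equilibria and their eigenvalues stay fixed, so local stability analysis cannot detect the change between the two regimes.

Two questions remain open. The first concerns planar polynomial maps for which the square is invariant; our proofs remove unwanted orbits through a third variable or through the boundary of the square, and neither is available there. The second concerns the degree. Our polynomials come from approximation theorems, and we have not estimated their degrees. In particular, we do not know whether chaos is decidable at the rational parameters of Kopel's map \eqref{eq:kopel}. An algorithm for that family would have to use its special structure.

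\end{document}
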